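\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\tr}{tr}

\title[Jacobians and subdifferentials at infinity]{Subdifferentials at infinity and the real Jacobian conjecture for gradient maps of the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Pinchuk showed that a polynomial map of the real plane with nowhere vanishing Jacobian determinant need not be injective. We prove that such a map is a diffeomorphism as soon as its Jacobian matrices satisfy one nontrivial homogeneous linear inequality outside a compact set. In particular, the real Jacobian conjecture holds for planar gradient maps and for planar maps whose divergence does not change sign. We also prove that the subdifferentials at infinity of non-affine polynomials in two variables are exactly the finite unions of closed half-lines. Further results are a sharp growth estimate for the gradient, a second order optimality condition at infinity, and stability under linear perturbations.
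\end{abstract}

\maketitle

\section{Introduction}

Kim, Nguyen and Pham \cite{KNP} introduced the limiting subdifferential at infinity $\partial f(\infty)$ to study optimization problems whose minimizing sequences may be unbounded. For a $C^1$ function $f\colon\R^n\to\R$ it is given by
\begin{equation}\label{def}
\partial f(\infty)=\{u\in\R^n \mid \exists\, z_k\to\infty \text{ with } \nabla f(z_k)\to u\};
\end{equation}
see \cite[Proposition~4.4]{KNP}. In the unconstrained case, their existence, growth and stability theorems rest on the hypothesis $0\notin\partial f(\infty)$. That hypothesis holds for every linear perturbation of $f$ precisely when $\partial f(\infty)$ is empty. Two questions arise. Which sets occur as $\partial f(\infty)$ for a polynomial $f$? Is this set empty when the Hessian of $f$ is nonsingular at every point?

A local diffeomorphism of $\R^n$ is proper if and only if it is bijective. So the second question is the gradient case of the \emph{real Jacobian conjecture}, which asserts that a polynomial map with nowhere vanishing Jacobian determinant is a diffeomorphism. Pinchuk \cite{Pinchuk} disproved that conjecture in the plane, and later work has sought additional hypotheses under which it is true.

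Braun, Fernandes, Gwo\'zdziewicz and Or\'efice-Okamoto \cite{BFGO} proved it for planar maps with a component of degree at most six, and showed that this bound is sharp. Meisters and Olech \cite{MO} proved it for planar maps with positive Jacobian determinant and negative divergence. Fernandes, Gutierrez and Rabanal \cite{FGR} obtained injectivity for all differentiable maps of the plane whose Jacobian eigenvalues avoid some interval $[0,\epsilon)$; see also \cite{Sab2}. Divergence conditions for maps with constant Jacobian determinant are treated in \cite{Neuberger,Sab1}. For gradient maps with \emph{constant} nonzero Hessian determinant, invertibility is due to Dillen \cite{Dillen} for $n=2$ and de Bondt \cite{deBondt} for $n=3$; see \cite{Liu,MY} for higher dimensions. These results leave open the case of a polynomial in two variables whose Hessian determinant is negative and nonconstant.

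\subsection*{Contributions}
Let $F\colon\R^2\to\R^2$ be a polynomial map, and let $f\colon\R^2\to\R$ be a polynomial of degree $d\ge2$.
\begin{itemize}
\item Our main result (Theorem~\ref{main} and Corollary~\ref{fermat}) yields a Fermat-type rule at infinity for global invertibility. If $\det DF$ vanishes nowhere and $F$ is not a diffeomorphism, then
$$0\in\operatorname{int}\operatorname{co}\{DF(z)\mid \|z\|>R\}\quad\text{for every } R>0.$$
Consequently, {\em if $\det\nabla^2f$ vanishes nowhere, then $\nabla f$ is a diffeomorphism of $\R^2$.} The same holds for every polynomial local diffeomorphism whose divergence does not change sign, whatever the sign of its Jacobian determinant.

\item The set $\partial f(\infty)$ is a finite union of closed half-lines, and every such union occurs (Theorem~\ref{classification}). For general generically finite polynomial maps, the corresponding set is known to be covered by polynomial curves \cite{Jelonek,JL}.

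\item If $\det\nabla^2f$ does not change sign outside a compact set, then either $\nabla f$ is constant on a line, or $\|\nabla f(z)\|\ge c\|z\|^{1/(d-1)}$ for some $c>0$ and all large $z$. The exponent is sharp (Theorem~\ref{growth}).

\item If $f$ is bounded from below and has no minimizer, then $\det\nabla^2f$ takes both signs outside every compact set (Theorem~\ref{second}).
\end{itemize}

The proof of the main result has two parts. A non-injective local diffeomorphism must close up far-away segments into bounded loops. A linear inequality for $DF$ forces these segments to stay close to a straight line, so close that $F$ is bounded on a half of that line. A polynomial map is then constant on the line, which is impossible.

The result on gradient maps fails for analytic semi-algebraic functions of two variables, and for polynomials in four or more variables (Example~\ref{sharp}). We do not settle the case of three variables.

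Section~\ref{S2} collects the semi-algebraic tools. The main result is proved in Section~\ref{S3}. Section~\ref{S4} determines the possible subdifferentials at infinity, Section~\ref{S5} gives the growth estimate, and Section~\ref{S6} contains the applications.

\section{Preliminaries}\label{S2}

\subsection{Notation}
Points of $\R^2$ are written $z=(x,y)$, with the Euclidean scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The subscripts $x,y,s$ denote partial derivatives. Interior and convex hull are denoted by $\operatorname{int}$ and $\operatorname{co}$; for sets of matrices they are taken in the space of all real $2\times2$ matrices. We put
$$J_F:=\det DF,\qquad H_f:=\det\nabla^2f.$$
A function \emph{keeps its sign at infinity} if, outside some compact set, it is everywhere nonnegative or everywhere nonpositive.

\subsection{Semi-algebraic germs and arcs}
We refer to \cite{BCR} for semi-algebraic geometry. Let $\K$ be the field of germs at $+\infty$ of semi-algebraic functions of one variable $x$. Each germ has a convergent Puiseux expansion in decreasing rational powers of $x$, which can be differentiated term by term. In particular, a nonzero $\phi\in\K$ satisfies $\phi=cx^\alpha(1+o(1))$ with $c\ne0$, and
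\begin{equation}\label{germ}
\phi'(x)=O(|\phi(x)|/x),\qquad \phi(2x)=O(|\phi(x)|).
\end{equation}
For a polynomial $G\in\K[s]$, define the germ $[G]\in\K$ by
$$[G](x):=\max_{0\le s\le1}|G(x,s)|.$$

\begin{lemma}\label{norm}
Let $G\in\K[s]$.
\begin{enumerate}[{\rm(i)}]
\item We have $[G_s]=O([G])$ and $[G_x]=O([G]/x)$. Also $G(x,s(x))=O([G])$ for every bounded function $s(x)$.
\item If $G(x,\cdot)$ does not change sign on $[0,1]$, then $[G]=O\big(\big|\int_0^1G\,ds\big|\big)$.
\item If $G(x,0)=G(x,1)=0$ and $G_s\ge-\theta(x)$ on $[0,1]$, then $[G]\le\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
All norms on the space of real polynomials of degree at most $\deg_sG$ are equivalent. This gives (ii). It also shows that each coefficient of $G$ is $O([G])$, which with \eqref{germ} gives (i). For (iii), integration from the two endpoints gives $-s\theta\le G\le(1-s)\theta$.
\end{proof}

An \emph{arc} is a germ $\gamma\in\K^2$ with $\|\gamma\|\to\infty$. For every continuous semi-algebraic function $h\colon\R^2\to\R$, semi-algebraic choice provides an arc such that
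\begin{equation}\label{minarc}
\|\gamma(r)\|=r,\qquad h(\gamma(r))=\min_{\|z\|=r}h(z).
\end{equation}
Taking $h=\|\nabla f-u\|$ for a polynomial $f$, we see that every $u\in\partial f(\infty)$ is the limit of $\nabla f$ along an arc.

\begin{lemma}\label{arc}
After an affine change of coordinates and a change of parameter, every arc has one of the forms
\begin{equation}\label{normal}
(t,0)\qquad\text{or}\qquad \big(t,\ t^\beta(1+o(1))\big),\quad \beta\in\mathbb{Q},\ \beta<1,\ \beta\ne0.
\end{equation}
\end{lemma}

\begin{proof}
Rotate the limit direction of the arc to $(1,0)$. The first coordinate is then a parameter, and the arc becomes $(t,\phi(t))$ with $\phi=o(t)$. A translation removes the constant term of the expansion of $\phi$. If what remains is nonzero, rescale $y$ to make its leading coefficient $1$.
\end{proof}

We also use the following theorem of Bia{\l}ynicki-Birula and Rosenlicht \cite{BR}.

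\begin{lemma}\label{onto}
Every injective polynomial map $\R^n\to\R^n$ is surjective.
\end{lemma}

\section{Jacobians at infinity}\label{S3}

We consider the following conditions on a polynomial map $F=(P,Q)\colon\R^2\to\R^2$.
\begin{enumerate}
\item[(A1)] $J_F(z)\ne0$ for all $z\in\R^2$.
\item[(A2)] There are a nonzero $2\times2$ matrix $A$ and a constant $C\ge0$ such that, outside a compact set,
$$\tr(A\,DF)\ \ge\ -C\,|\det(A\,DF)|^{1/2}.$$
\end{enumerate}
Both conditions pass from $F$ to $L_1\circ F\circ L_2$ for invertible linear maps $L_1,L_2$: replace $A$ by $L_2^{-1}AL_1^{-1}$.

The next lemma is the key step. Its use of Green's formula is in the spirit of Olech's flux argument \cite{Olech}.

\begin{lemma}[no loops at infinity]\label{loop}
Assume {\rm(A1)} and {\rm(A2)}, and let $M>0$. For all sufficiently large $|x|$, the map $y\mapsto F(x,y)$ is injective on each interval on which $\|F(x,y)\|\le M$.
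\end{lemma}

\begin{proof}
Suppose not. The set of exceptional $x$ is semi-algebraic and unbounded. After replacing $x$ by $-x$ if needed, semi-algebraic choice gives $\phi,w\in\K$ with $w>0$ such that
\begin{equation}\label{closed}
F(x,\phi(x))=F(x,\phi(x)+w(x))=:(u_1(x),u_2(x)),
\end{equation}
and such that $F(x,\phi+sw)$ is bounded for $s\in[0,1]$ and large $x$. We restrict $x$ to a half-line on which $\phi$ and $w$ are analytic.

A linear change of coordinates in the target puts (A2) in one of two forms, according as $A$ has rank two or one:
\begin{align}
P_x+Q_y&\ge-C|J_F|^{1/2},\label{rank2}\\
c_1P_x+c_2P_y&\ge0,\qquad (c_1,c_2)\ne(0,0).\label{rank1}
\end{align}
Define $p,q\in\K[s]$ by
$$P(x,\phi+sw)=u_1+p,\qquad Q(x,\phi+sw)=u_2+\phi'p+q,$$
and put $\rho:=[p]$ and $\nu:=[q]$. By \eqref{closed}, $p$ and $q$ vanish at $s=0$ and $s=1$. Moreover $\rho>0$. Otherwise $P_y$ would vanish on the segment $\phi(x)\le y\le\phi(x)+w(x)$, and by Rolle's theorem $Q_y$ would vanish at some point of it, contrary to (A1).

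Below, the derivatives of $P$ and $Q$, as well as $J_F$, are evaluated at $(x,\phi+sw)$.

\subsubsection*{Claim 1: $u_1'=O(\rho/x)$}
Let $I_x$ be the compact interval $\{P(x,\phi+sw)\mid0\le s\le1\}$. We show that any two of these intervals meet. Suppose that $I_a\cap I_b=\emptyset$ with $a<b$. Choose a smooth function $\chi\ge0$, not identically zero, supported in the open gap between them. On the region
$$Z:=\{(x,y)\mid a\le x\le b,\ \phi(x)\le y\le\phi(x)+w(x)\},$$
Green's formula gives
$$\iint_Z\chi(P)J_F\,dx\,dy=-\oint_{\partial Z}\chi(P)\,Q\,dP.$$
The form on the right vanishes on the two vertical sides. Its integrals over the top and the bottom cancel by \eqref{closed}. On the other hand, $P(Z)$ is an interval containing the gap and $J_F$ has a strict constant sign, so the left side is nonzero. This is a contradiction.

Thus $I_x$ meets $I_{2x}$, and
$$|u_1(2x)-u_1(x)|\le\rho(x)+\rho(2x)=O(\rho(x)).$$
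Since $u_1'$ is zero or asymptotic to a monomial, the left side is comparable to $x|u_1'(x)|$. The claim follows.

\smallskip
The chain rule gives $P_y=p_s/w$, $Q_y=(\phi'p_s+q_s)/w$, and
$$E:=P_x+\phi'P_y=u_1'+p_x-s\frac{w'}{w}p_s.$$
By Claim~1, \eqref{germ} and Lemma~\ref{norm}(i),
\begin{equation}\label{E}
[E]=O(\rho/x).
\end{equation}

\subsubsection*{Claim 2: $\phi''=O(w/x^2)$}
Suppose first that \eqref{rank1} holds. It reads $(c_2-c_1\phi')p_s\ge-c_1wE$, so Lemma~\ref{norm}(iii) yields
$$|c_2-c_1\phi'|\,\rho\le|c_1|\,w\,[E].$$
As $\rho>0$, this forces $c_1\ne0$. By \eqref{E} we obtain $\phi'-c_2/c_1=O(w/x)$, and the claim follows from \eqref{germ}.

Now suppose that \eqref{rank2} holds. Computing the Jacobian determinant in the variables $(x,s)$, we find
\begin{align*}
wJ_F&=(u_1'+p_x)(\phi'p_s+q_s)-p_s(u_2'+\phi''p+\phi'p_x+q_x)\\
&=K_s+p_xq_s-p_sq_x,
\end{align*}
where
$$K:=u_1'q+\alpha p-\tfrac12\phi''p^2,\qquad \alpha:=\phi'u_1'-u_2'.$$
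The polynomial $K$ vanishes at $s=0$ and $s=1$, and $[p_xq_s-p_sq_x]=O(\rho\nu/x)$. Hence $\int_0^1wJ_F\,ds=O(\rho\nu/x)$. Since $J_F$ has constant sign, Lemma~\ref{norm}(ii) gives the first of the estimates
\begin{equation}\label{JK}
[wJ_F]=O(\rho\nu/x),\qquad [K]=O(\rho\nu/x).
\end{equation}
The second follows from the first by integrating $K_s$.

Put $\theta:=w\rho/x$. Since $P_x+Q_y=E+q_s/w$, relations \eqref{rank2}, \eqref{E} and \eqref{JK} provide a constant $C_1$ with
$$q_s\ge-C_1\big(\sqrt{\nu\theta}+\theta\big)\quad\text{on }[0,1].$$
Lemma~\ref{norm}(iii) gives $\nu\le C_1(\sqrt{\nu\theta}+\theta)$, and so $\nu=O(\theta)$. Using Claim~1 and \eqref{JK} again, we get
$$\big[\alpha p-\tfrac12\phi''p^2\big]=[K-u_1'q]=O(\rho\nu/x)=O(\rho^2w/x^2).$$
For each $x$ there is a sign $\epsilon=\pm1$ such that $p(x,\cdot)$ takes both values $\epsilon\rho$ and $\epsilon\rho/2$ on $[0,1]$. The value of $\alpha p-\frac12\phi''p^2$ at the first, minus twice its value at the second, equals $-\phi''\rho^2/4$. This proves the claim.

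\smallskip
To finish, let $a_1x+a_0$ be the sum of the terms of degrees one and zero in the expansion of $\phi$, and put $\psi:=\phi-a_1x-a_0$. Either $\psi=0$, or its leading exponent differs from $0$ and $1$. In both cases
$$\psi=O(x^2|\phi''|)=O(w).$$
Thus $a_1x+a_0=\phi+s(x)w$ with $s(x)$ bounded. Apply Lemma~\ref{norm}(i) to the components of $F(x,\phi+sw)$. It shows that $F(x,a_1x+a_0)$ is bounded as $x\to+\infty$. Being polynomial in $x$, it is constant, which contradicts (A1).
\end{proof}

\begin{theorem}[global invertibility]\label{main}
A polynomial map $F\colon\R^2\to\R^2$ satisfying {\rm(A1)} and {\rm(A2)} is a diffeomorphism of $\R^2$ onto itself.
\end{theorem}

\begin{proof}
After a linear change of variables, the homogeneous part of highest degree of $F$ does not vanish at $(0,1)$. Then $F$ is proper on each strip $\{|x|\le R\}$.

Let $z_1\ne z_2$. Choose an open disc $\mathbb{D}$, centered at the origin and of radius $M$, that contains the image of the segment $[z_1,z_2]$. Choose $R$ so large that this segment lies in $\{|x|<R\}$ and that the conclusion of Lemma~\ref{loop} holds for $x=\pm R$. Let $W_0$ be the connected component of
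$$\{|x|\le R\}\cap F^{-1}(\mathbb{D})$$
containing $[z_1,z_2]$. It is a surface with boundary, and $F\colon W_0\to\mathbb{D}$ is proper. The boundary of this surface consists of finitely many bounded open segments $\Gamma_1,\dots,\Gamma_k$ of the lines $x=\pm R$, whose endpoints are mapped to the circle $\partial\mathbb{D}$.

By Lemma~\ref{loop}, $F$ is injective on the closure of each $\Gamma_j$. So $F(\Gamma_j)$ is a smooth simple curve in $\mathbb{D}$ joining two distinct points of the circle. By the Jordan curve theorem it divides $\mathbb{D}$ into two components, one on each side of the curve. Near any point of $\Gamma_j$, the local diffeomorphism $F$ maps $W_0$ to one of these sides. Since $\Gamma_j$ is connected, it is the same side at every point. Let $W_j$ be a copy of the closure in $\mathbb{D}$ of the \emph{other} component.

For each $j$, glue $W_j$ to $W_0$ by identifying $z\in\Gamma_j$ with $F(z)\in W_j$. The result is a connected surface $W$ without boundary. Define $\widehat F\colon W\to\mathbb{D}$ to be $F$ on $W_0$ and the inclusion on each $W_j$ with $j\ge1$. By the choice of sides, $\widehat F$ is a local homeomorphism along the seams as well as elsewhere. It is proper, because it is proper on each of the finitely many closed pieces $W_j$.

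Hence $\widehat F$ is a covering map. As $W$ is connected and $\mathbb{D}$ is simply connected, it is bijective, and so $F(z_1)\ne F(z_2)$. Thus $F$ is injective. By Lemma~\ref{onto} and (A1), it is a diffeomorphism.
\end{proof}

\begin{corollary}[Fermat-type rule]\label{fermat}
If a polynomial map $F\colon\R^2\to\R^2$ satisfies {\rm(A1)} and is not a diffeomorphism, then
$$0\in\operatorname{int}\operatorname{co}\{DF(z)\mid\|z\|>R\}\quad\text{for every }R>0.$$
Equivalently, every nontrivial linear combination of $P_x,P_y,Q_x,Q_y$ takes both signs outside every compact set.
\end{corollary}

\begin{proof}
By separation, the inclusion fails exactly when some nonzero linear functional is nonnegative on these matrices. Such a functional has the form $X\mapsto\tr(AX)$ with $A\ne0$, and then (A2) holds with $C=0$.
\end{proof}

\begin{corollary}[the real Jacobian conjecture for gradient maps]\label{gradient}
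Let $f\colon\R^2\to\R$ be a polynomial such that $H_f$ vanishes nowhere. Then $\nabla f$ is a diffeomorphism of $\R^2$ and $\partial f(\infty)=\emptyset$.
\end{corollary}

\begin{proof}
For $(P,Q)=\nabla f$ we have $P_y-Q_x=0$, so Corollary~\ref{fermat} applies. A diffeomorphism is proper, and hence the set \eqref{def} is empty.
\end{proof}

\begin{remark}
Suppose that $\det(A\,DF)>0$ and $\tr(A\,DF)\ge0$ on the whole plane. Then $-A\,DF$ has no eigenvalue in $[0,\infty)$, and injectivity already follows from \cite{FGR}. The situation is different when $\det(A\,DF)<0$: the next example shows that the theorem then depends on $F$ being polynomial.
\end{remark}

\begin{example}\label{sharp}
(i) Put $r:=\sqrt{1+y^2}$ and $\kappa:=r-y>0$. The function
$$f(x,y):=\tfrac1{12}x^4-\tfrac12x^2+(1-x^2)\kappa$$
is analytic and semi-algebraic. With $t:=x^2-1$, we have
$$H_f=t(2\kappa-t)r^{-3}-4x^2\kappa^2r^{-2}.$$
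This is negative when $t<0$. When $t\ge0$ it is at most $\kappa^2r^{-3}-4\kappa^2r^{-2}<0$. However, $\nabla f(3,0)=\nabla f(-3,0)=(0,8)$.

(ii) Let $F$ be Pinchuk's map and let $T$ be its divergence. The map $(z,t)\mapsto(F(z),(1+T(z)^2)t)$ is a non-injective polynomial local diffeomorphism of $\R^3$ with divergence $1+T+T^2>0$. So Theorem~\ref{main} does not extend to $\R^3$.

(iii) With the same $F$, the usual doubling construction (see \cite{Meng}) gives the polynomial $f(z,\lambda):=\langle\lambda,F(z)\rangle$ on $\R^4$. We have $\det\nabla^2f=J_F^2>0$ and $\nabla f(z,0)=(0,F(z))$. Adding or subtracting squares of new variables, we see that Corollary~\ref{gradient} fails in every Hessian signature $(k,l)$ with $k,l\ge2$. In definite signature it holds, by strict convexity or concavity and Lemma~\ref{onto}. The signatures $(n-1,1)$ and $(1,n-1)$ with $n\ge3$ are not decided here.
\end{example}

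\section{Subdifferentials at infinity of polynomials}\label{S4}

We now answer the first question of the introduction for two variables. Rescaling to find a polynomial curve through each asymptotic value is a known device; see \cite{Jelonek,JL}. For gradients, this curve turns out to be straight.

\begin{theorem}[classification]\label{classification}
A set $S\subset\R^2$ equals $\partial f(\infty)$ for some polynomial $f$ of degree at least two if and only if it is a finite, possibly empty, union of closed half-lines.
\end{theorem}

\begin{proof}
{\em Necessity.} Let $u\in S=\partial f(\infty)$. After a rotation, $\nabla f(x,\phi(x))\to u$ for some $\phi\in\K$ with $\phi=o(x)$. The map $\nabla f$ depends on $y$, since otherwise it would be a bounded polynomial in $x$ and $f$ would be affine. Hence there is a largest rational number $b$ for which all coefficients of $\nabla f(x,\phi+sx^b)\in\K[s]^2$ are bounded. The limit
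$$c(s)=(c_1(s),c_2(s)):=\lim_{x\to+\infty}\nabla f(x,\phi+sx^b)$$
is a nonconstant polynomial curve in $S$ with $c(0)=u$.

We have $b<1$. Otherwise $\nabla f$ would be bounded on every ray $y=\lambda x$, $x>0$, and hence constant. Put $g(x,s):=f(x,\phi+sx^b)-f(x,\phi)$. Then $[g_s]=O(x^b)$, so $[g]=O(x^b)$, and Lemma~\ref{norm}(i) gives $[g_x]\to0$. Since $\phi'\to0$ and $b<1$, the chain rule also gives $g_x\to c_1(s)-c_1(0)$. So $c_1$ is constant, and $c(\R)$ is a line or a closed half-line. Thus $S$ is a union of half-lines.

The set $S$ is closed and semi-algebraic. If the source is compactified to a sphere, $\{\infty\}\times S$ is the frontier of the graph of $\nabla f$, so $\dim S\le1$. Therefore $S$ lies in an algebraic curve, and such a curve contains only finitely many lines. On each of these lines, the union of the half-lines contained in $S$ is a union of at most two closed half-lines.

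\smallskip
{\em Sufficiency.} For $S=\emptyset$ take $f=\|z\|^2$. Otherwise write $S=\bigcup_{i=1}^k(u_i+\R_+v_i)$ with $\|v_i\|=1$. Choose affine functions $\ell_i$ with $\nabla\ell_i=v_i$ and pairwise distinct zero lines. There is $\delta_0\in(0,1)$ such that, outside a compact set, at most one of the numbers $|\ell_i(z)|$ is less than $\delta_0$. Put $\delta:=\delta_0^{k-1}$ and
\begin{gather*}
\Pi:=\prod_j\ell_j,\qquad \Pi_i:=\Pi/\ell_i,\qquad \Delta:=1+\|z\|^2\sum_j\Pi_j^2,\qquad G:=\Delta\Pi-1,\\
h:=\frac{\|z\|^2}{\Delta}\sum_j\Pi_j^2\langle u_j,z\rangle,\qquad \sigma:=\epsilon+\sum_j\Pi_j.
\end{gather*}
Here $\epsilon\in(0,\delta/2)$ is chosen so that $0$ is a regular value of $\sigma$. The function $f_0:=h(1-G^2)$ is a polynomial, because $\Delta$ divides $1-G^2$. By \eqref{minarc}, there is an integer $m\ge1$ such that, for large $z$,
$$|\sigma|+\|\nabla\sigma\|\ge\|z\|^{-m},$$
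while $h,G,\sigma,f_0$ and their gradients have size at most $\|z\|^m$. We show that $\partial f(\infty)=S$ for
$$f:=f_0+\|z\|^{12m}\sigma G^3.$$

Let $U_i$ be the set of points where $|G|\le1/2$ and $|\ell_i|=\min_j|\ell_j|$. As $z\to\infty$ in $U_i$, we have $|\Pi_i|\ge\delta$, $\Delta\ge\delta\|z\|^2|\Pi_i|$ and $\Pi=O(1/\Delta)$. Consequently $\ell_i$ and all $\Pi_j$ with $j\ne i$ are $O(1/\Delta)$. Also $\nabla\Pi_j=O(|\Pi_i|)$ for all $j$, and $\nabla\Delta=O(\Delta)$. In the identity
$$h-\langle u_i,z\rangle=\frac1\Delta\Big(-\langle u_i,z\rangle+\|z\|^2\sum_{j\ne i}\Pi_j^2\langle u_j-u_i,z\rangle\Big),$$
the bracket and its gradient are therefore $O(\|z\|)$. It follows that, as $z\to\infty$ in $U_i$,
$$\nabla h\to u_i,\qquad \nabla G=\Delta\Pi_i(v_i+o(1)),\qquad \sigma\Pi_i>0,\qquad|\sigma|\ge\delta/4.$$
If in addition $|G|\le\|z\|^{-3m}$, then $\nabla(hG^2)\to0$, and we obtain
\begin{equation}\label{ray}
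\nabla f=u_i+o(1)+\tau\,(v_i+o(1)),\qquad \tau:=3\|z\|^{12m}\Delta\,\sigma\Pi_i\,G^2\ge0.
\end{equation}

Let $\nabla f\to u$ along an arc. On this arc $f=O(\|z\|)$, so $\sigma G^3=O(\|z\|^{-11m})$. Suppose that $|G|>1/2$ on it. Then $\sigma=O(\|z\|^{-11m})$ and $\|\nabla\sigma\|\ge\frac12\|z\|^{-m}$ eventually, so
$$\nabla f=\nabla f_0+\|z\|^{12m}G^3\big(\nabla\sigma+O(\|z\|^{-10m})\big)$$
is unbounded, a contradiction. Thus the arc eventually lies in some $U_i$. There $G^3=O(\|z\|^{-11m})$, and \eqref{ray} gives $u\in u_i+\R_+v_i$.

Conversely, start from a far point of the line $\ell_i=0$ and move a distance $\delta_0/2$ in the direction $(\operatorname{sign}\Pi_i)v_i$. Along this segment $G$ goes from $-1$ to a value greater than $1$. On some subsegment, $G\|z\|^{3m}$ goes from $0$ to $1$ and stays in $[0,1]$. There $\tau$ goes from $0$ to a value that tends to infinity with the starting point. So any prescribed value $\tau\ge0$ is attained at points of such subsegments tending to infinity. By \eqref{ray}, $u_i+\R_+v_i\subset\partial f(\infty)$.
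\end{proof}

\section{Hessians at infinity}\label{S5}

For gradient maps there is a quantitative result, which needs a hypothesis only near infinity. Its proof uses weighted leading forms, a standard tool in the real Jacobian problem; see \cite{BFGO,Gw}.

Let $f\ne0$ be a polynomial, and let $\beta<1$ with $\beta\ne0$. Give the monomial $x^iy^j$ the weight $i+\beta j$. Let $m$ be the largest weight occurring in $f$, and let $g$ be the sum of the terms of that weight. Then
\begin{equation}\label{scale}
t^{-m}f(tx,t^\beta y)\longrightarrow g(x,y)\quad\text{coefficientwise as }t\to+\infty.
\end{equation}
Put $a(s):=g_x(1,s)$ and $b(s):=g_y(1,s)$.

\begin{lemma}\label{leading}
Assume that $H_f$ keeps its sign at infinity.
\begin{enumerate}[{\rm(i)}]
\item The polynomial $h:=(m-1)ab'-(m-\beta)a'b$ does not change sign on $\R$.
\item If $b\not\equiv0$ and $b(1)=0$, then $(m-1)a(1)\ne0$.
\end{enumerate}
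\end{lemma}

\begin{proof}
(i) The weighted Euler identities for $g_x$ and $g_y$ give
$$g_{xx}(1,s)=(m-1)a-\beta sa',\qquad a'=(m-\beta)b-\beta sb'.$$
Hence $H_g(1,s)=h(s)$. By \eqref{scale}, this is the limit of $t^{2+2\beta-2m}H_f(t,t^\beta s)$, and (i) follows.

(ii) Write $b=c(s-1)^k+\cdots$ with $c\ne0$ and $k\ge1$. The second identity above gives $a-a(1)=-\beta c(s-1)^k+\cdots$. If $(m-1)a(1)=0$, then
$$h=\beta(1-\beta)kc^2(s-1)^{2k-1}+\cdots,$$
which changes sign at $s=1$, contrary to (i).
\end{proof}

\begin{theorem}[growth of the gradient]\label{growth}
Let $f\colon\R^2\to\R$ be a polynomial of degree $d\ge2$ such that $H_f$ keeps its sign at infinity. The following are equivalent:
\begin{enumerate}[{\rm(i)}]
\item $\partial f(\infty)=\emptyset$.
\item There is no line on which $\nabla f$ is constant.
\item There are $c,R>0$ such that $\|\nabla f(z)\|\ge c\|z\|^{1/(d-1)}$ whenever $\|z\|\ge R$.
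\end{enumerate}
In particular, all three hold if the zero set of $H_f$ is compact.
\end{theorem}

\begin{proof}
The implications (iii)$\Rightarrow$(i)$\Rightarrow$(ii) are immediate. Assume (ii). By \eqref{minarc}, it suffices to prove the estimate in (iii) along each arc $\gamma$, with a constant that may depend on the arc. This estimate is unaffected by affine changes of coordinates and by adding an affine function to $f$. So we may take $\gamma$ as in \eqref{normal}, and assume that $f$ has no terms of degree less than two.

If $\gamma(t)=(t,0)$, then $\nabla f(\gamma(t))$ is a nonconstant polynomial and we are done. Let $\gamma$ have the second form in \eqref{normal}. Since $\nabla f$ is not constant on the $x$-axis, $f$ contains a monomial $x^i$ with $i\ge2$ or $x^iy$ with $i\ge1$. Therefore $m\ge1+\beta$. By \eqref{scale},
$$f_x(\gamma(t))=t^{m-1}(a(1)+o(1)),\qquad f_y(\gamma(t))=t^{m-\beta}(b(1)+o(1)).$$

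\subsubsection*{Case 1: $b(1)\ne0$ or $b\equiv0$}
If $b(1)\ne0$, then $|f_y(\gamma)|$ grows at least linearly. If $b\equiv0$, then $g$ is a nonzero multiple of $x^m$ with $m\ge2$, and $|f_x(\gamma)|$ grows at least linearly.

\subsubsection*{Case 2: $b(1)=0$ and $b\not\equiv0$}
Lemma~\ref{leading}(ii) gives $a(1)\ne0$ and $m\ne1$. Suppose that $m<1$. Then $g$ contains no pure power of $x$, so $a(0)=0$. The nonzero polynomial $ab$ thus vanishes at $0$ and $1$. Between two consecutive zeros of $ab$, the function
$$V:=|a|^{m-\beta}|b|^{1-m}$$
is positive, and it vanishes at both ends because both exponents are positive. Hence $V'/V=-h/(ab)$ takes both signs on that interval, contrary to Lemma~\ref{leading}(i). So $m>1$.

Since $b$ has a nonzero root, $g$ contains two monomials $x^iy^j$ and $x^{i'}y^{j'}$ with $1\le j<j'\le d$. Their weights agree, so $(j'-j)\beta$ is an integer. Then $(j'-j)(m-1)$ is a positive integer, and $m-1\ge1/(d-1)$. The formula for $f_x(\gamma)$ gives the required estimate.

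\smallskip
Finally, if the zero set of $H_f$ is compact, then $H_f$ keeps its sign at infinity. Condition (ii) holds as well, because $H_f$ vanishes on any line on which $\nabla f$ is constant.
\end{proof}

\begin{example}\label{exponent}
For $f=xy+y^d$ we have $H_f=-1$, and $\|\nabla f\|=|y|$ on the curve $x=-dy^{d-1}$. So the exponent $1/(d-1)$ cannot be increased for any $d\ge2$.
\end{example}

Since a proper local diffeomorphism of the plane is bijective, Theorem~\ref{growth} also gives a second proof of Corollary~\ref{gradient}, independent of Section~\ref{S3}.

\section{Applications in optimization}\label{S6}

Throughout this section, $f\colon\R^2\to\R$ is a polynomial of degree $d\ge2$, and $f_u(z):=f(z)-\langle u,z\rangle$ for $u\in\R^2$.

\subsection{Second order optimality conditions at infinity}
When a finite infimum is not attained, \cite[Theorem~6.1]{KNP} gives the first order condition $0\in\partial f(\infty)$. Here is a second order condition. For unconstrained problems in two variables, it extends the attainment theorem for convex polynomials (see \cite{BK}).

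\begin{theorem}[second order condition]\label{second}
If $f$ is bounded from below and does not attain its infimum, then $H_f$ takes both signs outside every compact set.
\end{theorem}

\begin{proof}
We may assume that $\inf f=0$, so that $f>0$. By \eqref{minarc}, $f\to0$ along an arc $\gamma$, which we put in the form \eqref{normal}. The first form is impossible, since the polynomial $f(t,0)$ would vanish identically.

For the second form, use the notation of Section~\ref{S5}. We have $m\ge0$ because $f(0,0)>0$. By \eqref{scale}, $g\ge0$ and $g(1,1)=\lim t^{-m}f(\gamma(t))=0$. So $(1,1)$ minimizes $g$, and $a(1)=b(1)=0$. Also $b\not\equiv0$, since otherwise $g$ would be a nonzero multiple of $x^m$. By Lemma~\ref{leading}(ii), $H_f$ does not keep its sign at infinity.
\end{proof}

\begin{example}
The theorem fails in three variables. Let $\varphi(x,\eta):=(x\eta-1)^2+\eta^2$ and $f(x,y,t):=\varphi(x,y-xt)$. The infimum of $f$ is $0$ and is not attained, yet $\det\nabla^2f=-\varphi_\eta^2\,\varphi_{\eta\eta}\le0$ everywhere.
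\end{example}

\subsection{Stability}

\begin{theorem}[linear perturbations]
The following statements hold.
\begin{enumerate}[{\rm(i)}]
\item The closure of $B:=\{u\mid f_u\text{ is bounded from below}\}$ is a convex polyhedron, possibly empty.
\item If $H_f$ vanishes nowhere, then for every $u\in\R^2$ the function $f_u$ has exactly one stationary point $z(u)$. It depends analytically on $u$, and there is a constant $C$ such that
$$\|z(u)-z(0)\|\le C\big(\|u\|+\|u\|^{d-1}\big)\quad\text{for all }u\in\R^2.$$
The exponent $d-1$ is sharp.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The set $B$ is convex. We claim that its boundary lies in $\partial f(\infty)$. Suppose that $u_k\in B$ and $u_k\to u\notin\partial f(\infty)$. Ekeland's principle \cite{Ekeland} gives points $z_k$ with
$$f_{u_k}(z_k)\le\inf f_{u_k}+1/k,\qquad\|\nabla f(z_k)-u_k\|\le1/k.$$
The sequence $z_k$ is bounded because $u\notin\partial f(\infty)$, and any of its cluster points minimizes $f_u$. Thus $f_u$ is bounded from below and $0\notin\partial f_u(\infty)$. By \cite[Theorem~6.4]{KNP}, there is $c>0$ with $f_u(z)\ge c\|z\|$ for all large $z$. Hence $u\in\operatorname{int}B$, which proves the claim.

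By Theorem~\ref{classification}, the boundary of $B$ lies in finitely many lines. If $B$ has empty interior, its closure is empty or a closed interval of a line. Otherwise its closure is a finite union of closed cells of this line arrangement. A convex finite union of polyhedra is a polyhedron, so (i) follows.

(ii) By Corollary~\ref{gradient}, $z(\cdot)=(\nabla f)^{-1}$ is defined and analytic on $\R^2$, and so it is Lipschitz on bounded sets. Theorem~\ref{growth} gives $\|z(u)\|\le\max\{R,(\|u\|/c)^{d-1}\}$. These two facts give the estimate. Sharpness follows from Example~\ref{exponent}.
\end{proof}

\end{document}
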